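# Monotone Maximization on the Integer Lattice with Only the Weak DR Ratio: Optimal Approximation and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider maximizing a monotone normalized function on the integer lattice, given by a value oracle, over $n$ elements with a box and a cardinality constraint $k$. Known algorithms whose query count is polylogarithmic in $k$ choose multiplicities by binary search, and their worst-case guarantees vanish with the DR ratio. We ask what is possible when only the weak DR ratio $\beta$ is bounded below. First, we give a randomized algorithm with expected ratio $1-\mathrm e^{-\beta}-\varepsilon$, which is optimal up to $\varepsilon$ for polynomially many queries. It makes $O(\varepsilon^{-4}n\log^2(n/\varepsilon))$ queries, whatever the value of $k$. Next, we obtain the same ratio deterministically with $\mathrm{poly}(n/\varepsilon)\log k$ queries. Finally, we prove that for every fixed $\beta<1$, a deterministic algorithm with any constant ratio needs $\min\{\Omega(\log k),2^{\Omega(n)}\}$ queries. Both algorithms have offline access to the elements.

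**Key words:** integer lattice; non-submodular; weak DR ratio; query complexity; cardinality constraint

## 1 Introduction

In budget allocation and related problems, an element may be selected many times, so the objective is defined on the integer lattice. The budget $k$ is then written in binary and may far exceed the number $n$ of elements. An efficient algorithm cannot spend it one unit at a time.

For monotone submodular set functions, Nemhauser et al. [1] proved that the greedy algorithm has ratio $1-1/\mathrm e$. Das and Kempe [2] extended this to $1-\mathrm e^{-\beta}$ for submodularity ratio $\beta$, and Harshaw et al. [3] proved that no better constant is attainable with polynomially many queries. On the lattice, the greedy algorithm takes $nk$ queries. Soma and Yoshida [4] and Ene and Nguyen [5] obtained polylogarithmic dependence on $k$ for DR-submodular functions.

Kuhnle et al. [6] treated non-submodular lattice functions with DR ratio $\gamma$ and weak DR ratio $\beta\ge\gamma$. They obtained the ratio $1-\mathrm e^{-\gamma\beta}-\varepsilon$ with $O_\varepsilon(n\log^2k)$ queries, and a variant in which $\gamma$ is replaced by an instance-dependent quantity. Tan et al. [7] gave streaming algorithms in terms of the same two ratios. In both papers a binary search decides how many copies of an element to take, and the DR ratio justifies the decision. To our knowledge, no constant ratio depending on $\beta$ alone was known with $\mathrm{poly}(n,\log k)$ queries.

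One step of Ref. [7] shows where the difficulty lies. The proof of its Theorem 1 passes through the inequality

$$\beta\,(f(\boldsymbol s+\boldsymbol t)-f(\boldsymbol s))\le\sum_e\big(f(\boldsymbol s+\boldsymbol t(e)\chi_e)-f(\boldsymbol s)\big),$$

which treats all copies of an element as one block. The bound derived there does not need this step. If the step were valid, we could spend the budget in large blocks and dispense with both the binary search and the DR ratio. It is not valid. The function $\min\{2u+1,2v\}$ of Elenberg et al. [8], read on $\mathbb N^2$, has $\beta\ge1/2$ and $\gamma=0$. For $\boldsymbol s=\boldsymbol 0$ and $\boldsymbol t=(\Delta,\Delta)$, the left side is at least $\Delta$ and the right side is $1$.

We therefore ask whether the DR ratio and the search over the budget are really needed. The answer has three parts.

1. A randomized algorithm needs neither. It attains $1-\mathrm e^{-\beta}-\varepsilon$ with nearly linearly many queries, independently of $k$ (Theorem 1).
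2. A deterministic algorithm does not need the DR ratio. It attains the same ratio with $\mathrm{poly}(n/\varepsilon)\log k$ queries (Theorem 2).
3. A deterministic algorithm does need $\min\{\Omega(\log k),2^{\Omega(n)}\}$ queries, for any constant ratio and any fixed $\beta<1$ (Theorem 3).

For $k=2^{2^n}$, the randomized and deterministic query complexities are thus exponentially far apart.

Our algorithms use several known ideas: randomized smoothing [9], greedy steps chosen by an online learner [10], importance weighting [11], multiplicative weights with a floor [12], and exponential prices [13]. The lower bound is in the spirit of the separations for nonsmooth optimization in Refs. [14, 15]. Those concern stationary points of Lipschitz functions, and we do not use their constructions.

### 1.1 Problem

Let $G$ be a set of $n\ge2$ elements. Write $\chi_e$ for the unit vector of $e$, $\chi_H=\sum_{e\in H}\chi_e$, and $\boldsymbol s(G)=\sum_e\boldsymbol s(e)$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm. Given a box $\boldsymbol c\in(\mathbb N\cup\{\infty\})^G$ and a monotone nondecreasing $f$ with $f(\boldsymbol0)=0$, the problem is

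$$OPT=\max\{f(\boldsymbol s):\boldsymbol s\in\mathbb N^G,\ \boldsymbol s\le\boldsymbol c,\ \boldsymbol s(G)\le k\}.$$

As in Ref. [7], we call it NMCC. The cost of an algorithm is its number of value queries.

### 1.2 Preliminary

Let $f(\boldsymbol t|\boldsymbol s)=f(\boldsymbol s+\boldsymbol t)-f(\boldsymbol s)$ and $\nabla f(\boldsymbol s)=(f(\chi_e|\boldsymbol s))_{e\in G}$.

**Definition 1** [6] A monotone function $f$ is *$\beta$-weak* if, for all $\boldsymbol s\le\boldsymbol t$ in its domain,

$$\beta\,(f(\boldsymbol t)-f(\boldsymbol s))\le\sum_e(\boldsymbol t-\boldsymbol s)(e)\,f(\chi_e|\boldsymbol s).$$

The *weak DR ratio* is the largest such $\beta\in[0,1]$. The *DR ratio* is the largest $\gamma\in[0,1]$ with $\gamma f(\chi_e|\boldsymbol t)\le f(\chi_e|\boldsymbol s)$ for all $\boldsymbol s\le\boldsymbol t$ and $e$ for which both sides are defined.

Sums of $\beta$-weak functions are $\beta$-weak. The function $\boldsymbol s\mapsto f(\boldsymbol s\wedge\boldsymbol c)$ is $\beta$-weak on all of $\mathbb N^G$ and has the same optimum. Indeed, a coordinate in which $\boldsymbol t\wedge\boldsymbol c$ exceeds $\boldsymbol s\wedge\boldsymbol c$ has $\boldsymbol s(e)<\boldsymbol c(e)$, so its marginal gain is unchanged. Our algorithms therefore ignore the box, and their queries and outputs are truncated at $\boldsymbol c$.

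Fix an optimal $\boldsymbol s^*$ with $\boldsymbol s^*(G)=k$, and put $\pi=\boldsymbol s^*/k$. Taking $\boldsymbol t=\boldsymbol s+\boldsymbol s^*$ in Definition 1 gives

$$\langle\pi,\nabla f(\boldsymbol s)\rangle\ge\frac\beta k\,(OPT-f(\boldsymbol s))\qquad\text{for all }\boldsymbol s\in\mathbb N^G.\tag{1}$$

In particular, $j$ greedy steps achieve $(1-\mathrm e^{-\beta j/k})OPT$ with $O(nj)$ queries.

From now on, $0<\varepsilon\le1/10$ and $\beta>0$. Both algorithms maintain a distribution $x$ on $G$ with all $x(e)\ge\varepsilon/n$. For $u\in[0,1]^G$, let $y$ be the distribution proportional to $x(e)(1+\varepsilon u(e))$. Define $\mathrm{Update}(x,u)(e)=\max\{\varepsilon/n,\lambda y(e)\}$, where $\lambda>0$ makes the entries sum to 1. The following bound is standard (cf. Ref. [12]).

**Lemma 1** Let $x_0$ be uniform and $x_{t+1}=\mathrm{Update}(x_t,u_t)$. For any $0\le w_0\le\dots\le w_{T-1}$,

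$$\sum_{t<T}w_t\big[(1-2\varepsilon)\langle\pi,u_t\rangle-\langle x_t,u_t\rangle\big]\le\frac{w_{T-1}\ln(n/\varepsilon)}{\varepsilon}.$$

**Proof** Put $\tilde\pi(e)=(1-\varepsilon)\pi(e)+\varepsilon/n$ and $D_t=-\sum_e\tilde\pi(e)\ln x_t(e)$, so $0\le D_t\le\ln(n/\varepsilon)$. The number $\ln(x_{t+1}(e)/y(e))-\ln\lambda$ is nonnegative, and it vanishes unless $x_{t+1}(e)=\varepsilon/n\le\tilde\pi(e)$. Hence

$$\sum_e\tilde\pi(e)\ln\frac{x_{t+1}(e)}{y(e)}\ge\sum_e x_{t+1}(e)\ln\frac{x_{t+1}(e)}{y(e)}\ge0.$$

It follows that

$$D_t-D_{t+1}\ge\sum_e\tilde\pi(e)\ln(1+\varepsilon u_t(e))-\ln(1+\varepsilon\langle x_t,u_t\rangle)\ge\varepsilon\big[(1-2\varepsilon)\langle\pi,u_t\rangle-\langle x_t,u_t\rangle\big].$$

Summation by parts gives $\sum_tw_t(D_t-D_{t+1})\le w_{T-1}\ln(n/\varepsilon)$. ■

Section 2 presents the two algorithms and then the lower bound. Section 3 lists what remains open.

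## 2 Main Result

### 2.1 Randomized algorithm

The example in Section 1 shows that a fixed coarse grid can destroy the weak DR ratio. We use a randomly shifted one. Let $\Delta=\lceil\varepsilon k/n\rceil$, and let $\sigma$ be uniform on $\{0,\dots,\Delta-1\}^G$. Write $\lceil\boldsymbol s\rceil_\sigma$ for the least vector $\ge\boldsymbol s$ that is congruent to $\sigma$ modulo $\Delta$, and define

$$F(\boldsymbol s)=\mathbb E\,f(\lceil\boldsymbol s\rceil_\sigma).$$

For fixed $\boldsymbol s$, the vector $\lceil\boldsymbol s\rceil_\sigma-\boldsymbol s$ is uniform on $\{0,\dots,\Delta-1\}^G$. Thus $F$ is an average of translates of $f$, and Formula (1) holds for $F$ with the same $OPT$ and $\pi$. On the other hand, for fixed $\sigma$, a monotone path of length $\varepsilon k$ rounds to only $O(n)$ points. Algorithm 1 exploits both facts, with parameters

$$P=\lceil1/\varepsilon\rceil,\qquad M=\lfloor(1-\varepsilon)k/P\rfloor,\qquad J=\lceil\varepsilon^{-3}n\ln(n/\varepsilon)\rceil.$$

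**Algorithm 1 Shifted-grid algorithm**

1. If $k\le\varepsilon^{-2}$, return the greedy solution. Otherwise set $\boldsymbol z_0=\boldsymbol0$ and $V=0$, and let $x$ be uniform.
2. For each phase $i=1,\dots,P$, perform $J$ rounds of steps (a)–(c), and then step (d).
   - (a) Draw a fresh $\sigma$, and draw $r_1,\dots,r_M$ independently from $x$. Write $\boldsymbol y_j=\boldsymbol z_{i-1}+\chi_{r_1}+\dots+\chi_{r_j}$ and $v_j=f(\lceil\boldsymbol y_j\rceil_\sigma)$. Query $\Gamma=v_M-v_0$.
   - (b) If $\Gamma=0$, set $X=\boldsymbol0$. Otherwise draw $\theta$ uniformly from $(v_0,v_M]$, find by binary search the $j$ with $v_{j-1}<\theta\le v_j$, and set $X=\Gamma\chi_{r_j}/x(r_j)$.
   - (c) Set $V\leftarrow\max\{V,n\Gamma/\varepsilon\}$ and $x\leftarrow\mathrm{Update}(x,X/V)$, with $0/0=0$.
   - (d) Let $\boldsymbol z_i$ be the endpoint $\boldsymbol y_M$ of a uniformly random round of this phase.
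3. Return $\lceil\boldsymbol z_P\rceil_\sigma$ for a fresh $\sigma$.

**Lemma 2** Each round makes $O(\log n)$ queries, all at feasible points. Conditionally on the history before a round of phase $i$,

$$\mathbb E\langle x,X\rangle=\mathbb EF(\boldsymbol y_M)-F(\boldsymbol z_{i-1}),\qquad\mathbb E\langle\pi,X\rangle\ge\frac{\beta M}k\big(OPT-\mathbb EF(\boldsymbol y_M)\big).$$

**Proof** Every rounded point has size at most $PM+n(\Delta-1)\le k$. Since $M\le\varepsilon k$, the vector $\lceil\boldsymbol y_j\rceil_\sigma$ changes at no more than $n+M/\Delta\le2n$ indices $j$. These indices are known without queries, and the binary search runs over them alone.

The first formula holds because $\langle x,X\rangle=\Gamma$. For the second, averaging over $\theta$ turns $X$ into $\sum_j(v_j-v_{j-1})\chi_{r_j}/x(r_j)$. Averaging over $\sigma$ replaces $v_j-v_{j-1}$ by $F(\chi_{r_j}|\boldsymbol y_{j-1})$. Averaging over $r_j$ then gives

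$$\mathbb EX=\sum_{j=1}^M\mathbb E\nabla F(\boldsymbol y_{j-1}).$$

Now apply Formula (1) to $F$, and use $F(\boldsymbol y_{j-1})\le F(\boldsymbol y_M)$. ■

**Theorem 1** For every monotone normalized $\beta$-weak $f$, Algorithm 1 returns a feasible vector of expected value at least $(1-\mathrm e^{-\beta}-7\varepsilon)OPT$. It makes $O(\varepsilon^{-4}n\log^2(n/\varepsilon))$ queries, all feasible, and it does not need to know $\beta$.

**Proof** The case $k\le\varepsilon^{-2}$ is immediate, so assume $k>\varepsilon^{-2}$. The query bound follows from Lemma 2. Moreover, $PM\ge(1-\varepsilon)k-P\ge(1-3\varepsilon)k$.

Put $E_i=OPT-\mathbb EF(\boldsymbol z_i)$, $\mu=(1-2\varepsilon)\beta M/k$, and $\omega_i=(1+\mu)^{i-1-P}$. In every round, $X/V\in[0,1]^G$. Also $V\le n\,OPT/\varepsilon$, because all queried points are feasible.

Apply Lemma 1 to the $PJ$ rounds, giving a round of phase $i$ the weight $\omega_iV$ with its current value of $V$. These weights are nondecreasing. Take expectations and divide by $J$. By Lemma 2 and step (d),

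$$\sum_{i=1}^P\omega_i\big[\mu E_i-(E_{i-1}-E_i)\big]\le\frac{n\ln(n/\varepsilon)}{\varepsilon^2J}\,OPT\le\varepsilon\,OPT.$$

The left side telescopes to $E_P-(1+\mu)^{-P}E_0$. Since $\mu\le\varepsilon$ and $P\mu\ge(1-5\varepsilon)\beta$,

$$(1+\mu)^{-P}\le\mathrm e^{-P\mu(1-\mu)}\le\mathrm e^{-(1-6\varepsilon)\beta}\le\mathrm e^{-\beta}+6\varepsilon.$$

Finally, $E_0\le OPT$, and the expected value of the output is $OPT-E_P$. ■

**Remark 1** Set functions are the case $\boldsymbol c=\chi_G$. For constants $\beta\in(0,1]$ and $\varepsilon>0$, polynomially many queries cannot give the ratio $1-\mathrm e^{-\beta}+\varepsilon$ there [3, Theorem 11]. For submodular set functions with $k$ a constant fraction of $n$, beating a uniformly random $k$-set takes $\Omega(n/\log n)$ queries [16]. So for fixed $\varepsilon$, the query count of Theorem 1 is also optimal in $n$ up to logarithmic factors.

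### 2.2 Deterministic algorithm

Without randomness, we move along a direction $\boldsymbol d$ and use binary search to find a short segment of low gain. This alone says nothing about unit marginal gains. The next lemma converts such a segment into a point where the unit marginal gains are low on average. Let $A=\varepsilon^{-1}\ln n$.

**Lemma 3** Let $f$ be monotone and $\boldsymbol y,\boldsymbol d\in\mathbb N^G$, with all $\boldsymbol d(e)\ge A/\varepsilon$. With $O(n\,\boldsymbol d(G))$ queries, all at points $\le\boldsymbol y+\boldsymbol d$, we can deterministically find $\boldsymbol s\le\boldsymbol y+\boldsymbol d$ and $\nabla f(\boldsymbol s)$ such that

$$(1-2\varepsilon)\langle\boldsymbol d,\nabla f(\boldsymbol s)\rangle\le f(\boldsymbol d|\boldsymbol y).$$

**Proof** Start from $\boldsymbol u=\boldsymbol0$, and set prices $\lambda_e=\exp(A\boldsymbol u(e)/\boldsymbol d(e))/\boldsymbol d(e)$. While $\boldsymbol u(e)<\boldsymbol d(e)$ for all $e$, query $\nabla f(\boldsymbol y+\boldsymbol u)$ and increment a coordinate of $\boldsymbol u$ maximizing $f(\chi_e|\boldsymbol y+\boldsymbol u)/\lambda_e$. Among the points whose gradient was queried, let $\boldsymbol s$ minimize $\langle\boldsymbol d,\nabla f\rangle$, and call the minimum $\mu$.

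Put $\Phi=\sum_e\boldsymbol d(e)\lambda_e$. By averaging, the chosen coordinate $e$ gains at least $\mu\lambda_e/\Phi$. Since $A/\boldsymbol d(e)\le\varepsilon$, the step increases $\Phi$ by at most $(1+\varepsilon)A\lambda_e$. It therefore increases $\ln\Phi$ by at most $(1+\varepsilon)A\lambda_e/\Phi$.

Over the whole walk, $\ln\Phi$ rises from $\ln n=\varepsilon A$ to at least $A$. The total gain is thus at least $\mu(1-\varepsilon)/(1+\varepsilon)\ge(1-2\varepsilon)\mu$. By monotonicity, it is at most $f(\boldsymbol d|\boldsymbol y)$. ■

In this subsection, set

$$L=\lceil\varepsilon^{-3}n\ln n\rceil,\qquad T=\lceil\varepsilon^{-3}n\ln(n/\varepsilon)\rceil,\qquad M=\left\lfloor\frac{k}{T(L+n)}\right\rfloor.$$

**Algorithm 2 Deterministic algorithm**

1. If $k<T(L+n)/\varepsilon$, return the greedy solution. Otherwise set $\boldsymbol z_0=\boldsymbol0$, and let $x_0$ be uniform.
2. For $t=0,\dots,T-1$:
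   - (a) Set $\boldsymbol d_t(e)=\lceil Lx_t(e)\rceil$, $\boldsymbol z_{t+1}=\boldsymbol z_t+M\boldsymbol d_t$, and $\Gamma_t=f(\boldsymbol z_{t+1})-f(\boldsymbol z_t)$.
   - (b) Find $j\in\{0,\dots,M-1\}$ with $f(\boldsymbol d_t|\boldsymbol z_t+j\boldsymbol d_t)\le\Gamma_t/M$, by repeatedly keeping the half of the range with the smaller average gain.
   - (c) Apply Lemma 3 to $\boldsymbol z_t+j\boldsymbol d_t$ and $\boldsymbol d_t$, obtaining $\boldsymbol s_t$ and $g_t=\nabla f(\boldsymbol s_t)$. If $g_t=\boldsymbol0$, return $\boldsymbol s_t$.
   - (d) Set $x_{t+1}=\mathrm{Update}\big(x_t,\ \varepsilon g_t/(n\langle x_t,g_t\rangle)\big)$.
3. Return $\boldsymbol z_T$.

**Theorem 2** For every monotone normalized $\beta$-weak $f$, Algorithm 2 returns a feasible vector of value at least $(1-\mathrm e^{-\beta}-8\varepsilon)OPT$. It does not need to know $\beta$, and it makes

$$O\big(\varepsilon^{-3}n\log(n/\varepsilon)\log k+\varepsilon^{-7}n^3\log^2(n/\varepsilon)\big)$$

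queries, all feasible.

**Proof** The greedy case is immediate. In the other case, each iteration takes $O(\log k+nL)$ queries. Since $\boldsymbol d_t(G)\le L+n\le(1+\varepsilon)L$, all points are feasible and $TML\ge(1-2\varepsilon)k$. Lemma 3 applies because $\boldsymbol d_t(e)\ge\varepsilon L/n\ge A/\varepsilon$.

If some $g_t=\boldsymbol0$, then $\boldsymbol s_t$ is optimal by Formula (1). Assume this never happens and that $f(\boldsymbol z_T)<OPT$. Lemma 3 and Formula (1) give

$$0<\langle x_t,g_t\rangle\le\frac{\Gamma_t}{(1-2\varepsilon)LM},\qquad\langle\pi,g_t\rangle\ge\frac\beta k\,(OPT-f(\boldsymbol z_{t+1})).$$

With $\rho_t=(OPT-f(\boldsymbol z_{t+1}))/\Gamma_t>0$, we obtain

$$\frac{\langle\pi,g_t\rangle}{\langle x_t,g_t\rangle}\ge\frac{(1-2\varepsilon)^2\beta\rho_t}T.$$

The vector in step (d) lies in $[0,1]^G$ because $x_t(e)\ge\varepsilon/n$. Lemma 1 with unit weights yields

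$$(1-2\varepsilon)\sum_t\frac{\langle\pi,g_t\rangle}{\langle x_t,g_t\rangle}\le T+\frac{n\ln(n/\varepsilon)}{\varepsilon^2}\le(1+\varepsilon)T.$$

So the mean of the $\rho_t$ is at most $T/((1-7\varepsilon)\beta)$. The function $\rho\mapsto\ln(1+1/\rho)$ is convex and decreasing, and $T\ge1/\varepsilon$. Hence

$$\frac{OPT}{OPT-f(\boldsymbol z_T)}=\prod_t\Big(1+\frac1{\rho_t}\Big)\ge\Big(1+\frac{(1-7\varepsilon)\beta}T\Big)^T\ge\mathrm e^{(1-8\varepsilon)\beta}.$$

The stated ratio follows. ■

**Remark 2** When $k\ge n$, the whole ground set fits into the $O(k/\varepsilon^2)$ memory allowed in Ref. [7]. In that range, Theorems 1 and 2 give one-pass algorithms by storing the stream. For $k$ much smaller than $n$, no one-pass algorithm with $o(n)$ memory has a constant ratio in adversarial order, even for $\beta=1/2$ [8].

### 2.3 Lower bound for deterministic algorithms

Our adversary answers each query $\boldsymbol q$ with a function of $\boldsymbol q(G)$ alone, and afterwards hides a valuable set $H\subseteq G$. Lemmas 4–6 construct a $\beta$-weak function that rewards $H$ but is within a small additive error of $\boldsymbol q(G)$ at all the queries. Lemma 7 makes the unit marginal gains near the queries large enough to absorb that error. Only Lemma 7 needs the number of queries to be $O(\log k)$.

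Fix $\beta\in(0,1)$. Choose $a\in(0,1/4]$ so small that

$$\frac{1-2a}{1+a}\,\beta_a\ge\beta,\qquad\text{where }\beta_a=\frac{1-a}{(1+a)^2\,32^a}.$$

Put $p=1/(1+a)$, so that $1-p\le a$, and define

$$\zeta(u)=\mathrm{sgn}(u)\big((1+|u|)^p-1\big).$$

The derivative $\zeta'(u)=p(1+|u|)^{p-1}$ is even and decreases in $|u|$. For real $u$, $\delta\ge0$, and $|u'-u|\le1$, we have

$$\zeta(u+\delta)-\zeta(u)\le2\zeta(\delta/2)\le2^a\delta^p,\tag{2}$$

$$\zeta(u+\delta)-\zeta(u)\le4^a\delta\,(1+|u|)^{p-1},\tag{3}$$

$$\zeta'(u')\ge p\,2^{-a}(1+|u|)^{p-1}.\tag{4}$$

Formula (3) follows by bounding $\zeta'$ when $\delta\le(1+|u|)/2$, and from Formula (2) otherwise.

For $H\subseteq G$ with $|H|=m$, let $\mathrm{avg}$ denote the average over $e\in H$. For $\boldsymbol d\in\mathbb R^G$, define

$$S(\boldsymbol d)=\mathrm{avg}\,\zeta(\boldsymbol d(e)),\qquad R(\boldsymbol d)=\mathrm{avg}\,(1+|\boldsymbol d(e)|)^p,$$

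$$\varphi=mSR^a,\qquad W=mR^{1+a}.$$

Since $|S|\le R$, we have $|\varphi|\le W$. We call a monotone function $\psi$ on $\mathbb Z^G$ *backward weak* if, for all $\boldsymbol s\le\boldsymbol t$,

$$\beta_a(\psi(\boldsymbol t)-\psi(\boldsymbol s))\le\sum_e(\boldsymbol t-\boldsymbol s)(e)\,\big(\psi(\boldsymbol s)-\psi(\boldsymbol s-\chi_e)\big).$$

**Lemma 4** The function $\varphi$ is monotone and backward weak. For $B\ge0$ and $\boldsymbol v\ge\boldsymbol0$,

$$\varphi(B\chi_H-\boldsymbol v)\ge mB/4-3W(\boldsymbol v).$$

**Proof** For $e\in H$ and $\boldsymbol d(e)\ne0$,

$$\partial_e\varphi=\zeta'(\boldsymbol d(e))\,R^a\big(1+a\,\mathrm{sgn}(\boldsymbol d(e))\,S/R\big).$$

The last factor lies in $[1-a,1+a]$, so $\varphi$ is monotone.

Fix $\boldsymbol s\le\boldsymbol t$. Write $\delta_e=(\boldsymbol t-\boldsymbol s)(e)$, $\rho_e=1+|\boldsymbol s(e)|$, and $R_0=R(\boldsymbol s)$. Between $\boldsymbol s-\chi_e$ and $\boldsymbol s$ we have $R\ge R_0/2$. Formula (4) then gives

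$$\varphi(\boldsymbol s)-\varphi(\boldsymbol s-\chi_e)\ge(1-a)\,p\,4^{-a}\rho_e^{p-1}R_0^a\qquad(e\in H).\tag{5}$$

Let $D=S(\boldsymbol t)-S(\boldsymbol s)$ and $Y=\mathrm{avg}\,\delta_e\rho_e^{p-1}$. Formula (3) gives $D\le4^aY$. Formula (2) and Hölder's inequality give

$$D\le2^a\,\mathrm{avg}\,\delta_e^p\le2^aY^pR_0^{1-p},$$

so $D^{1+a}\le4^aYR_0^a$. Now raise the coordinates one at a time from $\boldsymbol s$ to $\boldsymbol t$. Along this path $R$ grows by no more than $S$ does, so $R\le R_0+D$. Therefore

$$\varphi(\boldsymbol t)-\varphi(\boldsymbol s)\le m(1+a)(R_0+D)^aD\le m(1+a)\,8^aR_0^aY.$$

Comparing with Formula (5) shows that $\varphi$ is backward weak.

For the last claim, Formula (2) gives $\zeta(B-v)\ge\zeta(B)-2\zeta(v)$ for $v\ge0$. Hence $S(B\chi_H-\boldsymbol v)\ge B^p-2R(\boldsymbol v)$. We distinguish two cases.

(1) If $R(\boldsymbol v)\le B^p/4$, then $S\ge B^p/2$ at this point, and $\varphi\ge mS^{1+a}\ge mB/4$.

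(2) Otherwise $W(\boldsymbol v)\ge mB/8$, and $\varphi(B\chi_H-\boldsymbol v)\ge\varphi(-\boldsymbol v)\ge-W(\boldsymbol v)\ge mB/4-3W(\boldsymbol v)$. ■

Because $p<1$, a few large coordinates have little effect on $W$. This lets one set $H$ avoid exponentially many directions at once.

**Lemma 5** For every $\eta>0$ there is an integer $C=C(a,\eta)$ with the following property. If $n=Cm$ and $Q\subseteq\mathbb N^G$ has at most $2^m$ vectors, then some $H$ of size $m$ satisfies

$$W(\boldsymbol q-\boldsymbol q'+\boldsymbol v)\le2\big(m+\eta\|\boldsymbol q-\boldsymbol q'\|+\|\boldsymbol v\|\big)\tag{6}$$

for all $\boldsymbol q,\boldsymbol q'\in Q$ and all $\boldsymbol v\in\mathbb R^G$.

**Proof** Choose $\delta\in(0,1)$ with $\delta^p+\delta^{1-p}\le\eta^p$, and then $C$ with $(\delta C)^\delta\ge8$. Split $G$ into $m$ groups of size $C$. Form $H$ from one independent uniform element of each group.

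Fix $\boldsymbol d=\boldsymbol q-\boldsymbol q'\ne\boldsymbol0$. Call a chosen element *heavy* if $|\boldsymbol d(e)|$ exceeds $\delta$ times the $\ell_1$ mass of $\boldsymbol d$ on its group. This happens with probability at most $1/(\delta C)$. The probability of $\delta m$ or more heavy elements is therefore at most $2^m(\delta C)^{-\delta m}\le4^{-m}$. There are fewer than $4^m$ nonzero differences, so some $H$ has fewer than $\delta m$ heavy elements for each of them.

For this $H$, concavity applied separately to the heavy and the other elements gives

$$\sum_{e\in H}|\boldsymbol d(e)|^p\le(\delta m)^{1-p}\|\boldsymbol d\|^p+m^{1-p}(\delta\|\boldsymbol d\|)^p\le m\,(\eta\|\boldsymbol d\|/m)^p.$$

Subadditivity and concavity of $u^p$ now give

$$R(\boldsymbol d+\boldsymbol v)\le1+(\eta\|\boldsymbol d\|/m)^p+(\|\boldsymbol v\|/m)^p,$$

also when $\boldsymbol d=\boldsymbol0$. Raising this to the power $1+a$ and using $3^a\le2$ proves Formula (6). ■

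Fix $\Lambda\ge4$, put $\eta=a/(6\Lambda)$, and take $C$ from Lemma 5.

**Lemma 6** Let $n=Cm$ and $E=16\Lambda n/a$. Let $Q\subseteq\mathbb N^G$ contain $\boldsymbol0$ and have at most $2^m$ vectors. There are a monotone $\beta$-weak function $g$ on $\mathbb N^G$ and a vector $\boldsymbol o$ with $\boldsymbol o(G)\le k$ such that

$$|g(\boldsymbol q)-\boldsymbol q(G)|\le E\quad(\boldsymbol q\in Q),\qquad g(\boldsymbol o)\ge\Lambda k/4-E.$$

**Proof** Take $H$ from Lemma 5. For $\boldsymbol y\in\mathbb Z^G$, define

$$\psi_{\boldsymbol q}(\boldsymbol y)=\boldsymbol y(G)+a\|\boldsymbol y-\boldsymbol q\|+\Lambda\varphi(\boldsymbol y-\boldsymbol q),\qquad\Psi=\min_{\boldsymbol q\in Q}\psi_{\boldsymbol q}.$$

The first two terms together have unit increments in $[1-a,1+a]$. By Lemma 4, each $\psi_{\boldsymbol q}$ is therefore monotone and backward weak. So is $\Psi$: if $\psi_{\boldsymbol q}$ attains the minimum at $\boldsymbol s$, then

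$$\Psi(\boldsymbol t)-\Psi(\boldsymbol s)\le\psi_{\boldsymbol q}(\boldsymbol t)-\psi_{\boldsymbol q}(\boldsymbol s),\qquad\Psi(\boldsymbol s)-\Psi(\boldsymbol s-\chi_e)\ge\psi_{\boldsymbol q}(\boldsymbol s)-\psi_{\boldsymbol q}(\boldsymbol s-\chi_e).$$

Let $U$ have independent coordinates with $\Pr[U(e)=j]=a(1-a)^j$ for $j\ge0$, so that $\mathbb E\|U\|\le n/a$. Put $g(\boldsymbol s)=\mathbb E\Psi(\boldsymbol s-U)$, which is finite because $\Psi$ grows at most linearly. Given $U(e)\ge1$, the vector $U-\chi_e$ has the law of $U$. Hence

$$g(\chi_e|\boldsymbol s)\ge(1-a)\,\mathbb E\big[\Psi(\boldsymbol s-U)-\Psi(\boldsymbol s-U-\chi_e)\big].$$

It follows that $g$ is $(1-a)\beta_a$-weak, and so $\beta$-weak.

For $\boldsymbol q,\boldsymbol q'\in Q$, Formula (6), $|\varphi|\le W$, and $2\Lambda\eta\le a$ give

$$\psi_{\boldsymbol q}(\boldsymbol q-U)\le\boldsymbol q(G)+2\Lambda(m+\|U\|),\qquad\psi_{\boldsymbol q'}(\boldsymbol q-U)\ge\boldsymbol q(G)-4\Lambda(m+\|U\|).$$

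Taking expectations proves the first claim.

Let $B=\lfloor k/m\rfloor$ and $\boldsymbol o=B\chi_H$. Apply Lemma 4 with $\boldsymbol v=\boldsymbol q+U$, and Formula (6) with $\boldsymbol q'=\boldsymbol0$. For every $\boldsymbol q\in Q$,

$$\begin{aligned}\psi_{\boldsymbol q}(\boldsymbol o-U)&\ge mB-\|U\|+a(\|\boldsymbol q\|-mB)+\Lambda mB/4-6\Lambda(m+\eta\|\boldsymbol q\|+\|U\|)\\&\ge\Lambda k/4-8\Lambda(m+\|U\|).\end{aligned}$$

Minimizing over $\boldsymbol q$ and taking expectations proves the second claim. ■

It remains to choose the answers online. For $z\in\mathbb Z$, put $b(z)=\zeta(z+1)-\zeta(z)>0$. Then $b(0)=b(-1)\ge1/2$. Formulas (3) and (4) give, for $\delta\in\mathbb N$,

$$\beta_a\sum_{z'=z}^{z+\delta-1}b(z')\le\delta\,b(z).\tag{7}$$

**Lemma 7** Fix $K>0$ and $T\in\mathbb N$, and put $\kappa_j=K(3/a)^{T-j}$ and $z_0=0$. Suppose $z_1,\dots,z_T\in\mathbb N$ are presented adaptively. We can answer each immediately so that the answers equal $h(z_i)$ for a function $h$ on $\mathbb N$ with $h(0)=0$ and

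$$(1-a)\,\bar w(z)\le h(z+1)-h(z)\le\bar w(z),\qquad\bar w(z)=\sum_{j=0}^T\kappa_jb(z-z_j).$$

**Proof** We maintain the increments $w(z)$ of a tentative $h$, starting from $w=\kappa_0b$. When $z_i$ arrives, add $\kappa_ib(\cdot-z_i)$ to $w$.

Next consider each gap $I=\{z_j,\dots,z_{j'}-1\}$ between consecutive distinct values among $z_0,\dots,z_{i-1}$. On $I$, subtract $\theta\kappa_jb(\cdot-z_j)$ from $w$, where $\theta\ge0$ restores the previous sum of $w$ over $I$. All earlier answers are thereby preserved. Then answer $\sum_{0\le z<z_i}w(z)$.

The sum of $b(\cdot-z_j)$ over $I$ is $\zeta(|I|)$. By Formula (2), the sum of $b(\cdot-z_i)$ over $I$ is at most $2\zeta(|I|)$. So $\theta\le2\kappa_i/\kappa_j$. At any point $z$, the total fraction ever removed from the $j$-th summand is at most $\sum_{i>j}2(a/3)^{i-j}\le a$. ■

**Theorem 3** For all $\beta\in(0,1)$ and $\alpha\in(0,1]$, there are constants $c_0>0$ and $n_0$ such that the following holds for $n,k\ge n_0$. Suppose a deterministic algorithm has ratio $\alpha$ for NMCC on all monotone normalized $\beta$-weak functions with box $k\chi_G$. Then, in the worst case, it makes at least

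$$\min\{c_0\ln k,\ 2^{c_0n}\}$$

queries, even if it may query infeasible points.

**Proof** Take $\Lambda=32/\alpha$ and $m=\min\{\lfloor n/C\rfloor,\lceil\log_2k\rceil\}$. Our function will depend on only $Cm$ coordinates, and ignored coordinates do not affect Definition 1. We may therefore project the queries onto those coordinates and take $|G|=Cm$.

Let $E=16\Lambda Cm/a$ and $K=4E/a$, so $K=O(\log k)$. Count the output as a final query, and let $T$ bound the total number of queries. For small $c_0$ and large $n_0$, an algorithm that violates the theorem has

$$T+1\le2^m,\qquad\kappa_0=K(3/a)^T\le k^{1-p}/4.\tag{8}$$

By repeating queries, we may assume there are exactly $T$ of them.

Answer the query $\boldsymbol q_i$ with $z_i+h(z_i)$, where $z_i=\boldsymbol q_i(G)$ and $h(z_i)$ comes from Lemma 7. Afterwards, apply Lemma 6 to $Q=\{\boldsymbol0,\boldsymbol q_1,\dots,\boldsymbol q_T\}$. Put $\xi(\boldsymbol q)=g(\boldsymbol q)-\boldsymbol q(G)$ on $Q$ and $\xi=0$ elsewhere. Define

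$$f=g+u,\qquad u(\boldsymbol s)=h(\boldsymbol s(G))-\xi(\boldsymbol s).$$

Then $f(\boldsymbol0)=0$, and $f$ agrees with every answer. The algorithm therefore follows the same run on $f$.

We next check that $f$ is monotone and $\beta$-weak. If $\xi(\boldsymbol s+\chi_e)\ne\xi(\boldsymbol s)$, then $\boldsymbol s(G)\in\{z_j-1,z_j\}$ for some $j$. In that case $\bar w(\boldsymbol s(G))\ge K/2=2E/a$. Since $|\xi|\le E$, we have in all cases

$$(1-2a)\,\bar w(\boldsymbol s(G))\le u(\chi_e|\boldsymbol s)\le(1+a)\,\bar w(\boldsymbol s(G)).$$

So $u$ is monotone. Let $\boldsymbol s\le\boldsymbol t$ and $\delta=(\boldsymbol t-\boldsymbol s)(G)$. Sum the upper bound along a monotone path from $\boldsymbol s$ to $\boldsymbol t$, and apply Formula (7) to each summand of $\bar w$. This gives

$$u(\boldsymbol t)-u(\boldsymbol s)\le\frac{1+a}{\beta_a}\,\delta\,\bar w(\boldsymbol s(G))\le\frac{1+a}{(1-2a)\beta_a}\sum_e(\boldsymbol t-\boldsymbol s)(e)\,u(\chi_e|\boldsymbol s).$$

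Thus $u$ is $\beta$-weak. Hence so is $f$, and so is its restriction to the box.

Finally, we compare values. The output lies in $Q$ and has size at most $k$. By Formulas (2) and (8), its value is at most

$$k+h(k)\le k+2^ak^p\sum_j\kappa_j\le k+4\kappa_0k^p\le2k.$$

On the other hand, $h\ge0$ and $E\le\kappa_0\le k/4$, so

$$OPT\ge f(\boldsymbol o)\ge\Lambda k/4-2E\ge\Lambda k/8.$$

The ratio achieved is at most $16/\Lambda<\alpha$, a contradiction. ■

**Remark 3** The exponential term in Theorem 3 cannot be dropped. For $k\ge1/\varepsilon$, round the result of $\lfloor(1-\varepsilon)k\rfloor$ greedy steps up to multiples of $\Delta=\lceil\varepsilon k/n\rceil$. This gives a feasible vector of value at least $(1-\mathrm e^{-\beta}-2\varepsilon)OPT$. Querying all $2^{O(n\log(1/\varepsilon))}$ feasible vectors in $\Delta\mathbb N^G$ therefore attains this ratio deterministically.

The assumption $\beta<1$ is also needed. A $1$-weak function is DR-submodular, and so is its restriction to $\Delta\mathbb N^G$. The greedy algorithm on that grid has ratio $1-1/\mathrm e-O(\varepsilon)$ and makes $O(n^2/\varepsilon)$ queries.

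## 3 Conclusion

The weak DR ratio alone determines the best approximation ratio for NMCC with $\mathrm{poly}(n,\log k)$ queries. Randomization removes the dependence on $k$ and makes the query count nearly linear in $n$. For fixed $\beta<1$ and a fixed positive ratio below $1-\mathrm e^{-\beta}$, the deterministic query complexity is at least $\min\{\Omega(\log k),2^{\Omega(n)}\}$ and at most $\min\{\mathrm{poly}(n)\log k,2^{O(n)}\}$.

We have not determined the exact power of $n$ in the deterministic bound. We also leave open whether $\log k$ queries remain necessary for the deterministic ratio $1-\mathrm e^{-\beta}-\varepsilon$ when the DR ratio is bounded below by a constant smaller than $\beta$.
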